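\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\bj}{\mathbf j}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{Low-rank approximability of fractional Kronecker-sum systems
  as the dimension grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathcal A$ be a Kronecker sum of $d$ uniformly positive definite
operators, and let $c$ be a rank-one tensor. Exponential sums give low-rank
approximations of $\mathcal A^{-\alpha}c$ with error bounds that do not
depend on $d$. In this work we ask how the best relative error at a fixed
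rank $N\ge2$ actually behaves as $d\to\infty$. If the factors of $c$ are
smooth enough and stay away from eigenvectors, the CP and tensor-train (TT)
errors decay like $d^{-N}$. We find the exact coefficient of this order for
CP and for every tree format, and approximants that attain it. For
identical smooth modes with more than $N$ spectral points, the Tucker error
has order $d^{-(3N-1)/2}$. For identical modes whose spectral measure has a
tail of order $x^{-\gamma}$, with $\gamma>1$, the CP and TT errors have
order $d^{-\min\{N,\gamma-1\}}$, whereas the best exponential sum with
nonnegative exponents only reaches $d^{-\min\{N,(\gamma-1)/2\}}$. For
$\gamma<1$ these errors do not tend to zero.
\end{abstract}

\section{Introduction}

Let $A_1,A_2,\ldots$ be self-adjoint matrices or operators with spectra in
$[1,\infty)$, and let $\alpha>0$. We study the solution $X$ of the linear
system
\begin{equation}\label{eq:system}
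  \mathcal A^\alpha X=c,\qquad
  \mathcal A=\bigoplus_{i=1}^dA_i,\qquad
  c=c_1\otimes\cdots\otimes c_d,\qquad \norm{c_i}=1,
\end{equation}
where $\oplus$ is the Kronecker sum. The model case is the fractional
Poisson equation $(-\Delta)^\alpha u=f$ on $[0,1]^d$ with a separable
source, before or after discretization.

For $\alpha=1$, approximating $1/z$ by a sum of $N$ exponentials gives an
approximant of $X$ with tensor rank at most $N$
\cite{grasedyck,braess,dahmen}. Casulli and Robol \cite{casulli} treat
$0<\alpha<1$ and obtain errors of order $e^{-\frac\pi2\sqrt{\alpha N}}$,
up to algebraic factors, in the CP, Tucker and TT formats. Darrow
\cite{darrow} has recently shown that the best possible exponent for
approximating $z^{-\alpha}$ on $[1,\infty)$ is $\pi\sqrt{2\alpha N}$. For
$\alpha=1$ and bounded spectra, Tucker and TT ranks can also be bounded by
rational approximation \cite{shi}. These results show that a large $d$
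does little harm, but they do not say what the error does as $d$ grows.

Two experiments in \cite{casulli} suggest that this is worth knowing. In
one, the three formats have visibly different accuracy at the same rank.
In the other, the computed TT ranks stop growing: they are $26,28,27,27$
for $d=6,10,15,20$. We therefore ask: \emph{for fixed one-dimensional data
and a fixed rank, how does the best relative error depend on $d$ and on
the format?}

It is known that concentration of measure can help in problems of this
kind. Yserentant \cite{yserentant} gives an iteration for Laplace-like
equations that converges faster in higher dimension. Hoyt and Owen
\cite{hoyt} show that, under moment conditions, powers of a sum of many
independent variables are nearly additive. To our knowledge, the
asymptotics of the best low-rank approximations have not been determined.

In this work we determine them for fixed $N\ge2$. They depend on the
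spectral measures of the $A_i$ with respect to the $c_i$. Let $m_i$ and
$\sigma_i^2$ be the means and variances of these measures, when they
exist, and set
\begin{equation}\label{eq:delta}
  \delta^2:=\frac{\sigma_1^2+\dots+\sigma_d^2}{(m_1+\dots+m_d)^2},\qquad
  \kappa_N:=\frac{N!\,(\alpha)_N}{\sqrt{(2N)!}},\qquad
  (\alpha)_N:=\frac{\Gamma(\alpha+N)}{\Gamma(\alpha)}.
\end{equation}
\begin{itemize}
\item Suppose that the moments of some order $q>N+1$ are bounded and that
  $\inf_i\sigma_i>0$, so that $\delta^2$ has order $1/d$. Then the best
  relative error in a tree format $\T$ is
  \[
    \bigl(\sqrt{p_N(\T)}+o(1)\bigr)\,\kappa_N\,\delta^{2N},
  \]
  where $p_N(\T)$ is the probability that some edge of the tree splits
  $2N$ random modes into two groups of $N$ (Theorem~\ref{thm:smooth}).
  For TT this probability is $1$, and CP has the same asymptotic error.
  Other trees do strictly better.
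\item For Tucker the probability is $0$. If the modes are identical, the
  moment of order $2N$ is finite and the spectral measure has more than
  $N$ points, the error has order $d^{-(3N-1)/2}$
  (Theorem~\ref{thm:tucker}).
\item Suppose that the modes are identical and that the spectral measure
  has a tail of order $x^{-\gamma}$. For $\gamma>1$ the CP and TT errors
  have order $d^{-\min\{N,\gamma-1\}}$. Exponential sums with nonnegative
  exponents, even if optimized for the given $c$, have error of order
  $d^{-\min\{N,(\gamma-1)/2\}}$. For $\gamma<1$ all these errors stay
  bounded away from zero (Theorem~\ref{thm:rough}).
\end{itemize}

The singular values of the matricizations determine the best error in a
tree format only up to a factor of order $\sqrt d$ \cite{oseledets}. To
get an exact constant we construct approximants by a Gaussian quadrature
that follows the tree, and we prove a lower bound that uses all the edges
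at once. Some of the ingredients are known. Gaussian rules have been used
to generate exponential sums, for instance in \cite{koyama}. As in
\cite{hoyt}, we use the ANOVA decomposition of Hoeffding \cite{hoeffding}.
For a single matricization, our Schur complement computation is similar to
the one for kernel matrices in the flat limit \cite{barthelme}. The
agreement of TT and CP is in the spirit of the structural results on
permuted matrix product states in \cite{florido}, which we do not use.

Section~\ref{sec:quad} develops the quadrature.
Section~\ref{sec:lowrank} defines the approximants and proves the three
theorems. Section~\ref{sec:examples} applies them to some trees and to the
fractional Poisson equation, and Section~\ref{sec:concl} lists what
remains open.

\section{Gaussian exponential sums}\label{sec:quad}

Let $\xi_1,\xi_2,\ldots\ge1$ be independent random variables, where the
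law $\mu_i$ of $\xi_i$ is the spectral measure defined by
$\E g(\xi_i)=\langle g(A_i)c_i,c_i\rangle$. Put $S:=\xi_1+\dots+\xi_d$.
The maps $g\mapsto g(A_i)c_i$ are isometries on $L^2(\mu_i)$, and their
tensor product sends $S^{-\alpha}$ to $X$. Neither this product nor its
adjoint increases the CP rank or the rank of a matricization. Hence
approximating $X$ in the Frobenius (Hilbert space) norm is the same
problem as approximating the function $S^{-\alpha}$ in
$L^2(\mu_1\otimes\dots\otimes\mu_d)$. From now on $\norm{\cdot}$ is this
$L^2$ norm.

Smoothness of the right hand side is measured by the condition
\begin{equation}\label{eq:mom}
  \sup_i\E\xi_i^q=\sup_i\norm{A_i^{q/2}c_i}^2<\infty. \tag{M$_q$}
\end{equation}
In this section and in Section~\ref{sec:approximants} we only assume
\eqref{eq:mom} for some $q>1$.

The rank $N\ge2$ is fixed and $d$ is large. Unless stated otherwise, the
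constants $C$, and those implied by $\mathcal O$ and $\asymp$, may depend
on $\alpha$, $N$ and the sequence $(\mu_i)$. They do not depend on $d$, on
the mode $i$ or on the tree.

\subsection{A weight adapted to the right hand side}

Let $B:=\sup_im_i$ and $M:=m_1+\dots+m_d\in[d,Bd]$. For $t>0$ define
\[
  z_i:=\frac{\xi_i}M,\qquad \phi_i(t):=\E e^{-tz_i},\qquad
  u_i(t):=\frac{e^{-tz_i}}{\phi_i(t)},\qquad v_i(t):=u_i(t)-1,
\]
so that $\E v_i(t)=0$. With $\Phi:=\prod_i\phi_i$, the Laplace
representation of $z^{-\alpha}$ becomes
\begin{equation}\label{eq:F}
  F:=(S/M)^{-\alpha}=\int_0^\infty\prod_{i=1}^du_i(t)\,d\nu(t),\qquad
  d\nu(t):=\frac{t^{\alpha-1}\Phi(t)}{\Gamma(\alpha)}\,dt .
\end{equation}
Jensen's inequality and $S\ge d$ give
\begin{equation}\label{eq:basic}
  \phi_i(t)\ge e^{-Bt/d},\qquad
  \Phi(t)\le\norm{e^{-tS/M}}\le e^{-t/B}.
\end{equation}
We shall also use
\begin{equation}\label{eq:elem}
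  0\le e^{-y}-1+y\le y^r,\qquad y\ge0,\quad 1\le r\le2.
\end{equation}
With $r=\min\{q,2\}$ this gives $\phi_i(t)=1-tm_i/M+\mathcal O(d^{-r})$
for fixed $t$, and thus $\Phi(t)\to e^{-t}$. By dominated convergence,
\begin{equation}\label{eq:limits}
  \int t^k\,d\nu\to(\alpha)_k,\qquad
  \norm F^2=\frac1{\Gamma(2\alpha)}\int_0^\infty t^{2\alpha-1}\Phi(t)\,dt\to1 .
\end{equation}
In particular, absolute errors for $F$ are asymptotically equal to
relative errors for $X$.

Let $\pi_j$ be the monic orthogonal polynomials of $\nu$, let
$\omega_j:=\int\pi_j^2\,d\nu$, and let
$\nu_L=\sum_{k=1}^Lw_k\delta_{t_k}$ be the $L$-point Gaussian rule, which
is exact up to degree $2L-1$ \cite{gautschi}. These objects depend
continuously on finitely many moments. For fixed $j$ and $L$ they
therefore converge to their counterparts for the Laguerre weight
$t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Thus the nodes and weights have
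positive limits, and
\begin{equation}\label{eq:omega}
  \omega_N\to\omega:=N!\,(\alpha)_N .
\end{equation}

\subsection{Expanding a single factor}

Let $\Pi_n$ be the orthogonal projection in $L^2(\nu)$ onto the
polynomials of degree less than $n$, acting on the variable $t$. For
$n\in\{N,2N\}$ we split $v_i=\sum_{j=0}^nv_{ij}$, where
\[
  v_{ij}(t):=\pi_j(t)\,y_{ij},\quad
  y_{ij}:=\frac1{\omega_j}\int v_i\pi_j\,d\nu\quad(j<n),\qquad
  v_{in}:=v_i-\Pi_nv_i .
\]
Each $v_{ij}(t)$ is a function of $\xi_i$ with mean zero. Its size is
governed by the truncated moments
\[
  \eta_{ij}:=\norm{\min\{1,z_i\}^j}\quad(j\ge1),\qquad
  \eta_{i0}:=\eta_{i1},\qquad s_j:=\sum_{i=1}^d\eta_{ij}^2 .
\]
Note that $\eta_{ij}\le\eta_{i1}$, and that
\begin{equation}\label{eq:sj}
  s_0=s_1\le\sum_i\E z_i=1,\qquad
  s_j\le Cd^{\,1-\min\{2j,q\}}\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:factor}
There is a function $W(t)=C(1+|\log t|+t^n)e^{Ct/d}$ such that
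\[
  \norm{v_i(t)}\le\eta_{i1}W(t),\qquad
  \norm{v_{ij}(t)}\le\eta_{ij}W(t)\quad(j\le n),\qquad
  \norm{y_{ij}}\le C\eta_{ij}\quad(j<n).
\]
If $q\ge3$, then also
\begin{equation}\label{eq:first}
  \norm{Mv_i(t)-t(m_i-\xi_i)}\le Cd^{-1/2}(1+t)^2e^{Bt/d},\qquad
  M\norm{y_{i1}}=\sigma_i+\mathcal O(d^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, any fixed power of such a $W$ has bounded
$\nu$-integral for large $d$. Since centering does not increase the norm,
\[
  \norm{v_i(t)}\le\norm{1-e^{-tz_i}}/\phi_i(t)\le(1+t)\eta_{i1}e^{Bt/d}.
\]
This proves the first bound and the bounds for $j=0$.

For $k\ge1$ we have $z^ke^{-tz}\le C\min\{1,z\}^k(1+1/t)^k$. Hence
$\norm{\partial_t^ke^{-tz_i}}$ and $|\phi_i^{(k)}(t)|$ are at most
$C\eta_{ik}(1+1/t)^k$. The derivative $u_i^{(j)}$ is a fixed linear
combination of terms
\[
  \phi_i^{-r-1}\,\bigl(\partial_t^{k_0}e^{-tz_i}\bigr)\,
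  \phi_i^{(k_1)}\cdots\phi_i^{(k_r)},\qquad k_0+\dots+k_r=j,\quad r\le j.
\]
Jensen's inequality gives $\eta_{ik}\le\eta_{ij}^{k/j}$ for $1\le k\le j$,
so that
\[
  \norm{u_i^{(j)}(t)}\le C\eta_{ij}(1+1/t)^je^{Ct/d},\qquad 1\le j\le n.
\]
By Taylor's formula at $t=1$, the function $v_i$ differs from a polynomial
of degree less than $j$ by
\[
  r_{ij}(t)=\frac1{(j-1)!}\int_1^t(t-s)^{j-1}u_i^{(j)}(s)\,ds .
\]
For $t<s<1$ we have $(s-t)^{j-1}(1+1/s)^j\le2^j/s$, and for $s\ge1$ we
have $1+1/s\le2$. Thus $\norm{r_{ij}(t)}\le\eta_{ij}W(t)$. Orthogonality
gives $y_{ij}=\omega_j^{-1}\int r_{ij}\pi_j\,d\nu$ for $1\le j<n$, and
$v_{in}=r_{in}-\Pi_nr_{in}$. The bounds follow after enlarging $C$.

If $q\ge3$, then \eqref{eq:elem} gives $e^{-tz_i}=1-tz_i+r$ with
$\norm r\le C(t/d)^{3/2}$. Therefore
\[
  Mv_i(t)=\phi_i(t)^{-1}\bigl[t(m_i-\xi_i)+M(r-\E r)\bigr].
\]
Since $0\le\phi_i^{-1}-1\le(Bt/d)e^{Bt/d}$, the first part of
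\eqref{eq:first} follows. For the second, integrate against
$\pi_1/\omega_1$ and use $\int t\pi_1\,d\nu=\omega_1$.
\end{proof}

\subsection{Quadrature along a tree}

A \emph{tree} is a family $\T$ of nonempty subsets of
$[d]:=\{1,\dots,d\}$, any two of which are nested or disjoint. Its
\emph{vertices} are its members, the singletons and $[d]$. A vertex that
is not a singleton is partitioned by its \emph{children}, the maximal
vertices strictly contained in it.

Fix $L\in\{N,N+1,2N\}$, and let $Q$ be the orthogonal projection in
$L^2(\nu_L)$ onto the polynomials of degree less than $N$. Given
polynomials $g_1,\dots,g_d$ of degree less than $N$, define
\begin{equation}\label{eq:Lambda}
  G_{\{i\}}:=g_i,\qquad
  G_J:=Q\prod_{J'\text{ child of }J}G_{J'},\qquad
  \Lambda(g_1,\dots,g_d):=\int G_{[d]}\,d\nu_L .
\end{equation}
The multilinear form $\Lambda$ is a quadrature rule for
$\int\prod_ig_i\,d\nu$ in which only $N$ numbers pass along each edge. For
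$L=N$ the projection $Q$ is the identity, and $\Lambda$ is the usual
Gaussian rule. The next lemma finds the degree of exactness of $\Lambda$
and its first error term.

\begin{lemma}\label{lem:tree}
Let $g_i=\pi_{j_i}$ with $0\le j_i<N$, and put $j(J):=\sum_{i\in J}j_i$
and
\[
  \Delta:=\int\prod_ig_i\,d\nu-\Lambda(g_1,\dots,g_d).
\]
\begin{enumerate}
\item[(i)] If $r$ of the $j_i$ are nonzero, then
  $|\Lambda(g_1,\dots,g_d)|\le C^{r+1}$.
\item[(ii)] If $j([d])<2N$, then $\Delta=0$.
\item[(iii)] Let $j([d])=2N$. If $L=N$, or if $j(J)=N$ for some $J\in\T$,
  then $\Delta=\omega_N$. Otherwise $\Delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g_J:=\prod_{i\in J}g_i$, a monic polynomial of degree $j(J)$.
Induction from the leaves shows that $G_J=g_J$ whenever $j(J)<N$.

If exactly one child $J'$ of $J$ has positive degree, then $G_J=G_{J'}$.
At most $r$ vertices have two or more children of positive degree. Since
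the weights $w_k$ have positive limits, $Q$ is uniformly bounded in the
maximum norm on the nodes. This proves (i).

If $L=N$, then (ii) is the exactness of the Gaussian rule. So is (iii),
because $g_{[d]}-\pi_N^2$ has degree less than $2N$ and $\pi_N$ vanishes
at the nodes. Let now $L>N$, so that $\nu_L$ and $\nu$ agree up to degree
$2N$.

Call a vertex $J$ \emph{dominant} if $j(J^c)<N$. Start from $[d]$, and
pass to a dominant child as long as there is one. We claim that
$\Lambda=\int G_Jg_{J^c}\,d\nu_L$ along this path. This holds at the root.
If it holds at a dominant $J$ that is not a singleton, then
$Qg_{J^c}=g_{J^c}$ gives
\begin{equation}\label{eq:descent}
  \Lambda=\int g_{J^c}\prod_{J'\text{ child of }J}G_{J'}\,d\nu_L .
\end{equation}
The siblings of a dominant child have degree less than $N$, so the claim
passes to that child.

Let $J$ be the end of the path. If $J$ is a singleton, then $j([d])<2N$
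and the claim gives $\Delta=0$. Otherwise \eqref{eq:descent} holds, and
every child of $J$ has degree at most $j([d])-N$. If all these degrees are
less than $N$, then $\Delta=0$. This proves (ii) and the last case of
(iii).

Finally, let $j([d])=2N$ and $j(J_0)=N$ for a vertex $J_0$. Since
$j(J)>N$, the set $J_0$ meets $J$ and does not contain it. Hence $J_0$
lies in a child of $J$, and that child has degree exactly $N$. Every
vertex $J'$ of degree $N$ satisfies $G_{J'}=g_{J'}-\pi_N$. Indeed, either
all its children have smaller degree and $G_{J'}=Qg_{J'}$, or one child
has degree $N$ and the others have degree $0$, and induction applies. Thus
\eqref{eq:descent} has one of the forms
\[
  \int(p-\pi_N)\,\tilde p\,d\nu,\qquad
  \int(p-\pi_N)(\tilde p-\pi_N)\,d\nu,
\]
with $p,\tilde p$ monic of degree $N$ and $p\tilde p=g_{[d]}$. Both are
equal to $\int g_{[d]}\,d\nu-\omega_N$.
\end{proof}

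\section{Low-rank approximability}\label{sec:lowrank}

\subsection{Tensor formats}

The \emph{$J$-rank} of a function of $\xi_1,\dots,\xi_d$ is the least
number of terms needed to write it as a sum of products of a function of
$(\xi_i)_{i\in J}$ and a function of $(\xi_i)_{i\notin J}$. It is the rank
of the corresponding matricization.

\begin{definition}
We denote by $\epsilon_N^{\T}$, $\epsilon_N^{\rm CP}$ and
$\epsilon_N^{\rm ES}$ the infimum of $\norm{X-Y}/\norm X$ over the
following tensors $Y$, respectively:
\begin{itemize}
\item those with $J$-rank at most $N$ for all $J\in\T$;
\item sums of $N$ elementary tensors;
\item exponential sums $\sum_{k=1}^Na_ke^{-\beta_k\mathcal A}c$, with
  $a_k\in\mathbb C$ and $\beta_k\ge0$.
\end{itemize}
\end{definition}

Clearly $\epsilon_N^\T\le\epsilon_N^{\rm CP}\le\epsilon_N^{\rm ES}$. The
sets $\{1,\dots,k\}$ give the TT format \cite{oseledets}, with error
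$\epsilon_N^{\rm TT}$. The singletons give the Tucker format, with error
$\epsilon_N^{\rm ML}$, and binary dimension trees give the hierarchical
Tucker formats \cite{hk}. All these trees are \emph{separating}: for any
two modes, some $J\in\T$ contains exactly one of them.

\begin{definition}
A set $I\subseteq[d]$ with $|I|=2N$ is \emph{bisected} by $\T$ if
$|I\cap J|=N$ for some $J\in\T$. When the variances are finite and
positive, we write $\sigma_I:=\prod_{i\in I}\sigma_i$ and
\[
  p_N(\T):=\sum_{I\text{ bisected}}\sigma_I^2\Big/\sum_{|I|=2N}\sigma_I^2 .
\]
\end{definition}

The TT tree bisects every such $I$, and the Tucker tree bisects none.

\subsection{The approximants}\label{sec:approximants}

We approximate the function $F$ of \eqref{eq:F} by
\begin{equation}\label{eq:Y}
\begin{gathered}
  Y^{\rm ES}:=\int\prod_{i=1}^du_i\,d\nu_N,\qquad
  Y^{\rm CP}:=\int\prod_{i=1}^d\Pi_Nu_i\,d\nu_N,\\
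  Y^{\T,L}:=\Lambda(\Pi_Nu_1,\dots,\Pi_Nu_d).
\end{gathered}
\end{equation}
The first is an exponential sum with $N$ terms. The second has CP rank at
most $N$, and is the case $L=N$ of the third. The third has $J$-rank at
most $N$ for each vertex $J$, since it is linear in the $N$ coefficients
of $G_J$ and depends on $(\xi_i)_{i\in J}$ only through them. We use
Lemma~\ref{lem:factor} with $n=2N$ for $Y^{\rm ES}$, and with $n=N$ for
the other two.

Let $Y$ be one of these approximants. Both $F$ and $Y$ are multilinear in
$u_1,\dots,u_d$. For $I\subseteq[d]$, let $F_I$ and $Y_I$ be obtained by
replacing $u_i$ with $v_i$ for $i\in I$, and with $1$ for $i\notin I$.
For $I=\{i_1<\dots<i_r\}$ and $\bj\in\{0,\dots,n\}^r$, let $D_{I,\bj}$ be
obtained from $F_I-Y_I$ by further replacing each $v_{i_l}$ with
$v_{i_lj_l}$. We write $|\bj|:=\sum_lj_l$ and
$D_\bj:=\sum_{|I|=r}D_{I,\bj}$.

\begin{lemma}\label{lem:error}
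We have
\[
  F-Y=R+\sum_{r<4N}\ \sum_{\bj\in\{0,\dots,n\}^r,\ |\bj|\ge2N}D_\bj,
\]
where $\norm R^2\le Cs_1^{4N}$ and
$\norm{D_\bj}^2=\sum_{|I|=r}\norm{D_{I,\bj}}^2\le Cs_{j_1}\cdots s_{j_r}$.
\end{lemma}

\begin{proof}
By multilinearity, $F-Y=\sum_I(F_I-Y_I)$. The functions $F_I$, $Y_I$ and
$D_{I,\bj}$ depend only on $(\xi_i)_{i\in I}$ and have mean zero in each
of these variables. Hence terms with different $I$ are orthogonal. Let $R$
collect the terms with $|I|\ge4N$.

For $a_i\ge0$ we have
$\sum_{|I|\ge k}\prod_{i\in I}a_i\le(\sum_ia_i)^k\prod_i(1+a_i)$. Take
$a_i=\norm{v_i(t)}^2$, so that $1+a_i=\norm{u_i(t)}^2$, and note that
$\Phi(t)\prod_i\norm{u_i(t)}=\norm{e^{-tS/M}}$. Minkowski's inequality,
Lemma~\ref{lem:factor} and \eqref{eq:basic} give
\[
  \Bigl\lVert\sum_{|I|\ge4N}F_I\Bigr\rVert
  \le\frac{s_1^{2N}}{\Gamma(\alpha)}
  \int_0^\infty W(t)^{4N}t^{\alpha-1}e^{-t/B}\,dt\le Cs_1^{2N}.
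\]
Next, $\norm{Y_I}\le C^{|I|+1}\prod_{i\in I}\eta_{i1}$. For $Y^{\rm ES}$
this holds because $W$ is bounded at the nodes. For $Y^{\T,L}$, expand
$\Pi_Nv_i=\sum_{j<N}\pi_jy_{ij}$ and apply Lemma~\ref{lem:tree}(i) to each
of the $N^{|I|}$ terms. Since $s_1\le1$,
\[
  \sum_{|I|\ge4N}\norm{Y_I}^2\le C\sum_{r\ge4N}\frac{(Cs_1)^r}{r!}
  =\mathcal O(s_1^{4N}).
\]
This bounds $R$. For $|I|<4N$, the same two lemmas give
$\norm{D_{I,\bj}}\le C\prod_l\eta_{i_lj_l}$, and summing the squares
bounds $D_\bj$.

It remains to show that $D_{I,\bj}=0$ if $|\bj|<2N$. For $Y^{\rm ES}$ the
integrand is then a polynomial of degree $|\bj|$, which $\nu_N$ integrates
exactly. For $Y^{\T,L}$, Lemma~\ref{lem:tree}(ii) applies if all $j_l<N$.
Otherwise exactly one $j_l$ equals $N$, and the other factors multiply to
a polynomial of degree less than $N$. As $\Pi_Nv_{i_lN}=0$, both the term
coming from $F$ and the term coming from $Y$ vanish.
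\end{proof}

\subsection{Smooth right hand sides}

\begin{theorem}\label{thm:smooth}
Let $\alpha>0$ and $N\ge2$. Assume \eqref{eq:mom} for some $q>N+1$, and
$\inf_i\sigma_i>0$. Then, as $d\to\infty$ and uniformly over all trees,
\[
  \epsilon_N^{\T}=\bigl(\sqrt{p_N(\T)}+o(1)\bigr)\kappa_N\delta^{2N},
  \qquad
  \epsilon_N^{\rm CP}\sim\epsilon_N^{\rm TT}\sim\kappa_N\delta^{2N},
\]
with $\delta$ and $\kappa_N$ as in \eqref{eq:delta}. These asymptotics are
attained by $Y^{\T,N+1}$ and $Y^{\rm CP}$. If $q>2N+1$, then also
$\epsilon_N^{\rm ES}\sim\kappa_N\delta^{2N}$, and this is attained by
$Y^{\rm ES}$.
\end{theorem}

\begin{proof}
The $\sigma_i$ are bounded above and below. Hence $\delta^2\asymp1/d$ and
$\sum_{|I|=2N}\sigma_I^2\sim(\sum_i\sigma_i^2)^{2N}/(2N)!$, which gives
\begin{equation}\label{eq:count}
  \frac{\omega^2}{M^{4N}}\sum_{I\text{ bisected}}\sigma_I^2
  =\bigl(p_N(\T)+o(1)\bigr)\kappa_N^2\delta^{4N}.
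\end{equation}

\emph{Upper bounds.} In each case $q>n+1$. By \eqref{eq:sj},
$s_0=s_1=\mathcal O(1/d)$ and $s_j=o(d^{-j})$ for $2\le j\le n$. Hence
every term in Lemma~\ref{lem:error} has norm $o(d^{-N})$, except possibly
the one with $r=2N$ and $\bj=(1,\dots,1)$. For this $\bj$ and for
$Y^{\T,N+1}$, Lemma~\ref{lem:tree}(iii) gives
\[
  D_{I,\bj}=\omega_N\prod_{i\in I}y_{i1}\quad\text{if $I$ is bisected},
  \qquad D_{I,\bj}=0\quad\text{otherwise}.
\]
For $Y^{\rm CP}$ and $Y^{\rm ES}$ the first formula holds for every $I$.
By \eqref{eq:omega}, \eqref{eq:first} and \eqref{eq:count}, the three
approximants have the stated errors.

\emph{Lower bounds.} It suffices to treat trees, since
$\epsilon_N^{\rm TT}\le\epsilon_N^{\rm CP}\le\epsilon_N^{\rm ES}$. Let $Y$
have $J$-rank at most $N$ for all $J\in\T$, and put $E:=F-Y$. By the first
part we may assume that $\norm E\le Cd^{-N}$.

The functions $e_K:=\prod_{i\in K}(m_i-\xi_i)/\sigma_i$, for
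$K\subseteq[d]$, are orthonormal. For any function $Z$ let
\[
  \widehat Z(K):=M^{|K|}\sigma_K^{-1}\langle Z,e_K\rangle .
\]
By \eqref{eq:F}, \eqref{eq:limits} and \eqref{eq:first},
\begin{equation}\label{eq:Fhat}
  \widehat F(K)=(\alpha)_{|K|}+o(1),\qquad\text{uniformly for }|K|\le2N.
\end{equation}
The Laguerre moment matrix $H:=[(\alpha)_{k+l}]_{k,l=0}^N$ is positive
definite, and the Schur complement of its leading $N\times N$ block is
$\omega$. Fix $0<\tau<\omega/2$. By continuity of the Schur complement,
there is $\vartheta>0$ such that every singular matrix $H'$ of the same
size satisfies
\begin{equation}\label{eq:schur}
  \max_{(k,l)\ne(N,N)}|H_{kl}-H'_{kl}|\le2\vartheta
  \quad\Longrightarrow\quad |H_{NN}-H'_{NN}|\ge\omega-\tau .
\end{equation}

Call $K$ \emph{bad} if $|K|<2N$ and $|\widehat E(K)|>\vartheta$. By
Bessel's inequality, there are $\mathcal O_\tau(d^{2k-2N})$ bad sets of
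size $k$. The number of sets of size $2N$ that contain a bad set is
therefore at most
\[
  \sum_{k<2N}\mathcal O_\tau(d^{2k-2N})\,d^{2N-k}=\mathcal O_\tau(d^{2N-1}).
\]

Let $I$ be bisected by some $J\in\T$ and contain no bad set. Let $K_k$
consist of the first $k$ elements of $I\cap J$, and $K'_l$ of the first
$l$ elements of $I\setminus J$. The matrix
\[
  H':=\bigl[\widehat Y(K_k\cup K_l')\bigr]_{k,l=0}^N
\]
is singular, because $Y$ has $J$-rank at most $N$. For large $d$ it
satisfies the hypothesis of \eqref{eq:schur}, by \eqref{eq:Fhat}. Its last
entry is $\widehat Y(I)$, so $|\widehat E(I)|\ge\omega-2\tau$.

Different sets $I$ may use different edges of the tree, but they give
orthogonal components of $E$. Bessel's inequality now yields
\[
  \norm E^2\ge\frac{(\omega-2\tau)^2}{M^{4N}}
  \Bigl(\sum_{I\text{ bisected}}\sigma_I^2-\mathcal O_\tau(d^{2N-1})\Bigr).
\]
We conclude by \eqref{eq:count}, letting $d\to\infty$ and then $\tau\to0$.
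\end{proof}

\subsection{The Tucker format}

For the Tucker format, Theorem~\ref{thm:smooth} only gives $o(d^{-N})$.
The same tools find the exact order.

\begin{theorem}\label{thm:tucker}
Let $\alpha>0$ and $N\ge2$. Assume that all $\mu_i$ are equal to a measure
$\mu$ with a finite moment of order $2N$ and at least $N+1$ points in its
support. Then $\epsilon_N^{\rm ML}\asymp d^{-(3N-1)/2}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Take $Y^{\T,2N}$ for the tree of singletons. Here
$\Lambda(g_1,\dots,g_d)=\int\prod_ig_i\,d\nu_{2N}$ is exact up to total
degree $4N-1$. By \eqref{eq:sj}, $s_j\le Cd^{-j}$ for $0\le j\le N$, and
$s_N\le Cd^{1-2N}$. Consider a nonzero $D_\bj$ in Lemma~\ref{lem:error}.
If no $j_l$ equals $N$, then $|\bj|\ge4N$ and
$\norm{D_\bj}^2\le Cd^{-4N}$. If some $j_l$ equals $N$, the other entries
add up to at least $N$, and $\norm{D_\bj}^2\le Cd^{1-3N}$. Since
$\norm R^2\le Cd^{-4N}$, the upper bound follows.

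For the lower bound, let $P_0=1,P_1,\dots,P_N$ be the orthonormal
polynomials of $\mu$, and put
$\zeta_k:=(-1)^k\E[\xi_1^kP_k(\xi_1)]/k!\ne0$. Subtracting from
$e^{-tz_i}$ its Taylor polynomial of degree $k-1$ in $z_i$, which is
orthogonal to $P_k(\xi_i)$, we find
\[
  M^k\langle u_i(t),P_k(\xi_i)\rangle\to\zeta_kt^k,\qquad
  M^k|\langle u_i(t),P_k(\xi_i)\rangle|\le Ct^ke^{Bt/d}.
\]
For a tuple $(i_0,\dots,i_N)$ of distinct modes and $0\le k,l\le N$, let
\[
  e_{kl}:=P_k(\xi_{i_0})\,P_1(\xi_{i_1})\cdots P_1(\xi_{i_l}).
\]
By dominated convergence, the matrix
$[M^{k+l}\zeta_k^{-1}\zeta_1^{-l}\langle F,e_{kl}\rangle]$ tends to the
invertible matrix $H$ of the previous proof. If $Y$ has multilinear ranks
at most $N$, the corresponding matrix for $Y$ is singular. Hence, for
large $d$ and every tuple,
\[
  \sum_{k,l=0}^Nd^{2k+2l}\,|\langle F-Y,e_{kl}\rangle|^2\ge C^{-1}.
\]
We sum over all tuples, whose number has order $d^{N+1}$. For fixed
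$(k,l)$, distinct functions $e_{kl}$ are orthonormal. Each arises from at
most $Cd^{N-l}$ tuples if $k\ge1$, and from at most $Cd^{N+1-l}$ tuples if
$k=0$. Bessel's inequality gives $d^{N+1}\le Cd^{4N}\norm{F-Y}^2$.
\end{proof}

\subsection{Rough right hand sides}

For unbounded operators the moment conditions can fail. We now assume that
all $\xi_i$ have the same law and that, for some $\gamma,a_-,a_+>0$,
\begin{equation}\label{eq:tail}
  a_-x^{-\gamma}\le\Prob(\xi_1\ge x)\le a_+x^{-\gamma},\qquad x\ge1.
  \tag{T$_\gamma$}
\end{equation}
We exclude $\gamma=1$. The natural scale of $S$ is
$\lambda:=d^{\max\{1,1/\gamma\}}$, and we put $\bar S:=S/\lambda$. For
large $d$, \eqref{eq:tail} gives
\begin{equation}\label{eq:bulk}
  \Prob(\xi_1<\lambda)^d\ge C^{-1},\qquad
  \E[\xi_1\mid\xi_1<\lambda]\le C\lambda/d .
\end{equation}
Moreover, for every fixed $a>0$,
\begin{equation}\label{eq:neg}
  \norm{\bar S^{-a}}\asymp1 .
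\end{equation}
For the lower bound, condition on $\max_i\xi_i<\lambda$ and use
\eqref{eq:bulk} and Jensen's inequality. The upper bound follows from
$\bar S\ge1$ if $\gamma>1$. If $\gamma<1$, it follows from
$\Prob(\bar S<y)\le\Prob(\xi_1<y\lambda)^d\le\exp(-a_-y^{-\gamma})$.

Fix $\rho\ge2$ with $a_+\rho^{-\gamma}\le a_-/2$, and with $\rho>2m_1$ if
$\gamma>1$. Let $U_0:=[0,1)$ and $U_k:=[\rho^{2k},\rho^{2k+1})$ for
$k\ge1$, and put $b_k:=\Prob(\xi_1/\lambda\in U_k)$. Then
$b_k\asymp\lambda^{-\gamma}$ for each fixed $k\ge1$.

The next two lemmas describe different obstructions. A low-rank tensor
cannot be accurate when \emph{two} of the $\xi_i$ are of size $\lambda$.
An exponential sum already fails when \emph{one} of them is.

\begin{lemma}\label{lem:two}
Assume \eqref{eq:tail} with $\gamma\ne1$. For large $d$ and every
separating tree, $\epsilon_N^\T\ge C^{-1}d\lambda^{-\gamma}$.
\end{lemma}

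\begin{proof}
Let $\chi_k(x):=b_k^{-1/2}\mathbf 1_{U_k}(x/\lambda)$. The functions
\[
  \chi_k(\xi_i)\chi_l(\xi_{i'})\prod_{j\ne i,i'}\chi_0(\xi_j),\qquad
  i<i',\quad 1\le k,l\le N+1,
\]
are orthonormal. With
$\ell_k(t):=\E[e^{-t\xi_1/\lambda}\mid\xi_1/\lambda\in U_k]$, the
coefficients of $\bar S^{-\alpha}$ for a fixed pair $(i,i')$ form the
matrix with entries
\begin{equation}\label{eq:pair}
  \frac{\sqrt{b_kb_lb_0^{d-2}}}{\Gamma(\alpha)}
  \int_0^\infty t^{\alpha-1}\ell_k(t)\ell_l(t)\ell_0(t)^{d-2}\,dt .
\end{equation}
By \eqref{eq:bulk} and Jensen's inequality,
$\ell_0(t)^{d-2}\ge e^{-Ct}$. The matrix of integrals therefore dominates,
in the semidefinite order, the Gram matrix of $\ell_1,\dots,\ell_{N+1}$
for the weight $t^{\alpha-1}e^{-Ct}$.

These functions are Laplace transforms of probability measures on the
disjoint compact intervals $\overline{U}_k$. For any such measures the
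Gram matrix is positive definite, by uniqueness of the Laplace transform.
It depends continuously on the measures, which range over a weakly compact
set. Thus its least eigenvalue is bounded below, and the least eigenvalue
of \eqref{eq:pair} is at least $C^{-1}\lambda^{-\gamma}$.

If $Y$ has $J$-rank at most $N$ for a set $J$ that separates $i$ and $i'$,
its coefficient matrix for this pair is singular. Summing over the pairs
gives
$\norm{\bar S^{-\alpha}-Y}^2\ge C^{-1}\binom d2\lambda^{-2\gamma}$, and
\eqref{eq:neg} completes the proof.
\end{proof}

\begin{lemma}\label{lem:one}
Assume \eqref{eq:tail} with $\gamma>1$. For large $d$,
$\epsilon_N^{\rm ES}\ge C^{-1}d^{-(\gamma-1)/2}$.
\end{lemma}

\begin{proof}
Here $\lambda=d$. Let $\psi(x):=x^{-\alpha}-g(x)$, where
$g(x)=\sum_{k=1}^Na_ke^{-\beta_kx}$. Taking real parts, we may assume that
$g$ is real. The operator $\prod_k(\partial_x+\beta_k)$ sends $\psi'$ to
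$x^{-\alpha-1-N}$ times a polynomial of degree at most $N$ with nonzero
constant term. By Rolle's theorem, each factor
$\partial_x+\beta=e^{-\beta x}\partial_xe^{\beta x}$ lowers the number of
zeros by at most one. Hence $\psi'$ has at most $2N$ positive zeros.

For fixed $k\ge1$, the events
\[
  \Bigl\{\xi_i/d\in U_k,\ \sum_{j\ne i}\xi_j\le2m_1d\Bigr\},
  \qquad i=1,\dots,d,
\]
are disjoint. By Markov's inequality each has probability at least
$b_k/2$. So $\bar S$ lies in $U_k':=[\rho^{2k},\rho^{2k+1}+2m_1]$ with
probability at least $C^{-1}d^{1-\gamma}$. It follows that there are
points $x_k\in U_k'$, for $1\le k\le2N+2$, with
\[
  |\psi(x_k)|\le\varepsilon:=Cd^{(\gamma-1)/2}\norm{\psi(\bar S)}.
\]
The intervals $U'_k$ are disjoint and do not depend on $d$. On one of the
$2N+1$ intervals $[x_k,x_{k+1}]$ the function $\psi$ is monotone. Then
$|\psi|\le\varepsilon$ on the whole gap between $U_k'$ and $U'_{k+1}$.

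In each gap fix a progression $y,y+h,\dots,y+2Nh$ with $h>0$. The matrix
$[g(y+(j+l)h)]_{j,l=0}^N$ has rank at most $N$. The matrix
$[(y+(j+l)h)^{-\alpha}]_{j,l=0}^N$ is positive definite, being the Gram
matrix of the functions $e^{-jht}$ for the weight
$t^{\alpha-1}e^{-yt}/\Gamma(\alpha)$. Therefore $\varepsilon\ge C^{-1}$,
and we conclude by \eqref{eq:neg}.
\end{proof}

\begin{theorem}\label{thm:rough}
Let $\alpha>0$ and $N\ge2$. Assume that all $\mu_i$ are equal and satisfy
\eqref{eq:tail}.
\begin{enumerate}
\item[(i)] If $\gamma>1$, then, as $d\to\infty$,
  \[
    \epsilon_N^{\rm CP}\asymp\epsilon_N^{\rm TT}
      \asymp d^{-\min\{N,\,\gamma-1\}},\qquad
    \epsilon_N^{\rm ES}\asymp d^{-\min\{N,\,(\gamma-1)/2\}} .
  \]
  These orders are attained by $Y^{\rm CP}$ and $Y^{\rm ES}$. If also
  $\gamma\le N+1$, then $\epsilon_N^\T\asymp d^{1-\gamma}$ for all
  separating trees.
\item[(ii)] If $0<\gamma<1$, then $\epsilon_N^{\rm ES}$,
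  $\epsilon_N^{\rm CP}$ and $\epsilon_N^\T$, for separating trees, stay
  bounded away from zero as $d\to\infty$. On the other hand,
  $\epsilon_N^{\rm ES}\le C_0e^{-\sqrt N/C_0}$ with $C_0$ independent of
  both $d$ and $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition \eqref{eq:mom} holds for all $q<\gamma$, so
Lemma~\ref{lem:error} applies. Let $\theta:=\min\{1,(\gamma-1)/n\}$. We
claim that $s_j\le Cd^{-\theta j}$ for $0\le j\le n$. This is clear for
$j=0$. For $1\le j<n$ it follows from \eqref{eq:sj} with $q=1+\theta j$,
which is less than $\gamma$ and at most $2j$. For $j=n$, put
$r:=1+\theta n$. Then $r\le\gamma$ and $r<2n$. Hence
$\Prob(z_1>y)\le C(dy)^{-r}$ for all $y>0$, and
\[
  s_n=d\int_0^12ny^{2n-1}\Prob(z_1>y)\,dy\le Cd^{1-r}=Cd^{-\theta n}.
\]
Lemma~\ref{lem:error} now gives $\norm{F-Y}\le Cd^{-\theta N}$. The
choices $n=N$ and $n=2N$ yield the two upper bounds.

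If $\gamma\le N+1$, the lower bound for separating trees, and hence for
CP, is Lemma~\ref{lem:two}. If $\gamma>N+1$, Theorem~\ref{thm:smooth}
gives $\epsilon_N^{\rm ES}\ge\epsilon_N^{\rm CP}\ge\epsilon_N^{\rm TT}\ge
C^{-1}d^{-N}$. The remaining lower bound for $\epsilon_N^{\rm ES}$ is
Lemma~\ref{lem:one}.

(ii) Here $d\lambda^{-\gamma}=1$, so the first claim follows from
Lemma~\ref{lem:two}. For the second we use the classical trapezoidal rule
at the scale $\lambda$. For $x>0$ and $0<h\le1$, Poisson summation gives
\[
  h\sum_{k\in\mathbb Z}e^{\alpha kh}e^{-xe^{kh}}
  =\sum_{l\in\mathbb Z}\Gamma(\alpha+2\pi\mathrm il/h)\,
     x^{-\alpha-2\pi\mathrm il/h}
  =x^{-\alpha}\bigl(\Gamma(\alpha)+\mathcal O_\alpha(e^{-2\pi/h})\bigr),
\]
since $|\Gamma(\alpha+\mathrm iy)|\le C_\alpha e^{-|y|}$. Let $g$ be the
sum over $|k|\le K$, divided by $\Gamma(\alpha)$. We use $e^{-y}\le1$ for
$k<-K$ and $e^{-y}\le C_\alpha y^{-2\alpha}$ for $k>K$, and obtain
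\[
  |x^{-\alpha}-g(x)|\le
  C_\alpha\bigl(e^{-2\pi/h}x^{-\alpha}+e^{-\alpha Kh}(1+x^{-2\alpha})\bigr).
\]
For $N\ge3$ take $K=\lfloor(N-1)/2\rfloor$, $h=K^{-1/2}$ and $x=\bar S$.
The claim follows from \eqref{eq:neg}, whose constants do not involve $N$
and can be adjusted to cover all $d$. For $N=2$, use
$\epsilon_2^{\rm ES}\le1$.
\end{proof}

\begin{remark}
Part (i) shows that the thresholds $N+1$ and $2N+1$ in
Theorem~\ref{thm:smooth} cannot be lowered. The only difference between
$Y^{\rm CP}$ and $Y^{\rm ES}$ is the projection $\Pi_N$ applied to each
factor in \eqref{eq:Y}. For $1<\gamma\le N+1$, this step doubles the order
of convergence in $d$ at the same rank.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The shape of the tree}

Consider identical modes under the hypotheses of
Theorem~\ref{thm:smooth}, so that $I$ is uniformly distributed in the
definition of $p_N$. As $d\to\infty$, the number of elements of $I$ in a
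block of $\beta d$ modes tends to a binomial variable with parameters $2N$
and $\beta$. For $\beta<1/2$, Chernoff's bound shows that this variable is
at least $N$ with probability at most $(4\beta(1-\beta))^N$.

In the balanced binary tree with $d=2^k$ leaves, a bisected set is either
split evenly by the two halves or has at least $N$ elements in one
quarter. Hence
\[
  \binom{2N}N4^{-N}-o(1)\le p_N(\T)\le\binom{2N}N4^{-N}+4(3/4)^N+o(1).
\]
Letting $d\to\infty$ first and then taking $N$ large, this tree is more
accurate than TT by a factor asymptotic to $(\pi N)^{1/4}$.

The balanced tree is not the best binary tree for large $N$. Split the
root into blocks of sizes $d/3$ and $2d/3$, and halve the second block. A
bisected set then has at least $N$ elements in one of the three thirds, so
$p_N(\T)\le3(8/9)^N+o(1)$. The gain over TT is now exponential in $N$.

\subsection{The fractional Poisson equation}

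Let $A_i=-\partial_x^2$ on $(0,1)$ with Dirichlet conditions. Its
eigenvalues are $\pi^2k^2$.

For $f=\prod_ix_i(1-x_i)$, the spectral weights are proportional to
$k^{-6}$ for odd $k$ and vanish for even $k$. Thus \eqref{eq:tail} holds
with $\gamma=5/2$. For every fixed $N\ge2$, the best relative $L^2$ error
has order $d^{-3/2}$ in the CP, TT and Tucker formats. For exponential
sums it has order $d^{-3/4}$.

For $f=1$, the weights are $8/(\pi k)^2$ for odd $k$, and $\gamma=1/2$. At
fixed rank the error does not tend to zero, but the rank needed for a
given relative accuracy is bounded in $d$.

Now discretize the problem with $f=1$ by finite differences, using
$n_0\ge3$ interior points per direction and $h=1/(n_0+1)$. The matrix
$A_i=h^{-2}\operatorname{tridiag}(-1,2,-1)$ maps the vector of ones to
$h^{-2}(1,0,\dots,0,1)^T$. Hence $m_i=2/(n_0h^2)$ and
$\E\xi_i^2=2/(n_0h^4)$, and Theorem~\ref{thm:smooth} gives
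\[
  \epsilon_N^{\rm ES}\sim\epsilon_N^{\rm CP}\sim\epsilon_N^{\rm TT}
  \sim\frac{N!\,(\alpha)_N}{\sqrt{(2N)!}}
  \left(\frac{n_0-2}{2d}\right)^N,\qquad d\to\infty .
\]
The error therefore decays on every fixed grid, although it does not for
the continuous problem. The parameter $\delta^2$ is small only when
$d\gg n_0/2$.

The high-dimensional experiment in \cite{casulli} has $128$ grid points
per direction, $d\le20$, and a source that does not vanish on the
boundary. That source does not have rank one, so our theorems do not cover
it. The stagnation of the ranks reported there is, however, the behavior
that Theorem~\ref{thm:rough}(ii) establishes for $f=1$.

\section{Conclusions and outlook}\label{sec:concl}

For rank-one right hand sides, the effect of the dimension on the low-rank
structure of \eqref{eq:system} is governed by the spectral measures of the
factors. Under the moment conditions of Theorem~\ref{thm:smooth}, the
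error at a fixed rank decays with $d$, and the tree enters the coefficient
of $\delta^{2N}$ only through $p_N(\T)$. For identical modes with power
tails, the decay slows down or stops. When $1<\gamma<2N+1$, exponential
sums miss the optimal order, and a projection of their factors recovers
it.

Our asymptotics hold for fixed $N$, and they compare the formats at equal
rank, not at equal storage. We have not treated ranks that grow with $d$,
the borderline tail $\gamma=1$, or the exact constants in
Theorems~\ref{thm:tucker} and~\ref{thm:rough}. For a right hand side of CP
rank $r$, the approximants \eqref{eq:Y} can be applied to each term and
have total rank at most $Nr$. Whether this is optimal is open.

\end{document}
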